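# Forecasting the Learning Curve of Logistic Regression and Its Iterated-Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Before labelling a large training set, one would like to know how well the trained model will predict. Existing guarantees for such forecasts concern the squared loss, or restrict the distribution, for example to Gaussian inputs with a correctly specified label model. In this paper, we consider ridge-regularized (kernel) logistic regression with arbitrary inputs of bounded norm and arbitrary labels, assuming only that the mean squared logit is bounded. Given the unlabelled inputs, we determine how many random labels $n$ are needed to forecast the test loss at training size $m$. **A uniformly consistent forecast exists if and only if $m/n$ grows more slowly than every iterated logarithm of $m$.** Thus $m/\log^*m$ labels suffice, whereas $m/\log\log\log m$ labels do not. Our forecaster runs the training iteration under Gaussian noise and extrapolates each nonlinear step to zero noise. The lower bound embeds a secret sharing scheme in a well-conditioned logistic regression.

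## 1 Introduction

A *learning curve* gives the test loss of a learner as a function of the training size. Extrapolating it is a long-standing way to decide whether more labels are worth their cost (Cortes et al., 1994). The usual approach fits a parametric curve, although no single shape describes all problems (Viering and Loog, 2023). For black-box learners, assumption-free inference on the risk needs many times more data than the training size of interest (Luo and Barber, 2024). Hence a guarantee must use the structure of the learner.

One line of research estimates *learnability*, that is, the attainable loss, from too few labels to learn. For linear regression in dimension $d$ with known covariance, Kong and Valiant (2018) need only $O(\sqrt d)$ labels under moment conditions, whereas learning needs order $d$. They obtain a similar result for classification, assuming Gaussian inputs and a logistic label model. Blanc et al. (2020) forecast the error of decision tree heuristics from polylogarithmically many chosen labels, assuming uniform inputs and a monotone target. See Table 1.

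**Table 1: Labels needed to estimate a loss without training.**

| Target | Distribution | Labels |
|---|---|---|
| Best linear regressor | known covariance, moment conditions | $O(\sqrt d)$ |
| Best linear classifier | isotropic Gaussian, logistic model | $O(\sqrt d)$ |
| Decision tree heuristics | uniform, monotone target | polylogarithmic, chosen |
| **Logistic regression on $m$ examples** | **any, with bounded inputs and mean squared logit** | **$m/t$ suffice iff $t$ is eventually below every iterated logarithm** |

**Current issue:** Logistic regression has no closed form, and outside such models its loss is not determined by a few moments. To our knowledge, it was open whether $o(m)$ labels suffice to forecast it, and also whether $O(\sqrt m)$ labels do.

**Contribution of this paper:** We settle both questions by a sharp threshold. Theorem 1 shows that $m/\log^{(r)}m$ labels are insufficient for every fixed number $r$ of iterated logarithms, even if the input distribution is known. Theorem 2 gives a forecaster that is consistent whenever Theorem 1 does not forbid it. Related works and the origins of the tools we use are described in Supplement A.

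## 2 Preliminaries

Sections 2.1, 2.2 and 2.3 give the problem, the symbols and our condition on the distribution.

### 2.1 Problem setting

Let $P$ be the distribution of $(X,Y)$, where $X$ lies in the unit ball of the Hilbert space $\ell^2$ and $Y\in\{-1,1\}$. Let $(X_i,Y_i)_{i=1}^{2m}$ be independent copies. With $\ell(u):=\log(1+e^{-u})$ and a fixed $\lambda>0$, the learner and its test loss are
$$
\hat\theta:=\arg\min_\theta J(\theta),\qquad J(\theta):=\sum_{i=1}^m\ell(Y_i\langle\theta,X_i\rangle)+\frac\lambda2\|\theta\|^2,\qquad L(\theta):=\mathbb E\,\ell(Y\langle\theta,X\rangle).
$$
For $1\le n\le m$, a *forecaster* observes the inputs $X_1,\dots,X_{2m}$, the training labels $Y_1,\dots,Y_n$, and the validation labels $Y_{m+1},\dots,Y_{m+n}$. It outputs a possibly randomized estimate $\hat L$ of $L(\hat\theta)$.

### 2.2 Notation

We write $t:=m/n$ and $[k]:=\{1,\dots,k\}$. The $r$-fold iterates of $\log$ and $\exp$ are $\log^{(r)}$ and $\exp^{(r)}$, and $\log^*m$ is the least $r$ with $\log^{(r)}m\le1$. Scalar functions act on vectors coordinatewise. The density of $N(0,\sigma^2)$ is $\varphi_\sigma$, and $Z$ is a standard Gaussian variable or vector. Let $\psi(u):=\log(2\cosh(u/2))$, so that
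$$
\ell(yu)=\psi(u)-yu/2,\qquad \psi'(u)=\tfrac12\tanh(u/2),\qquad e^{-|u|}/4\le\psi''(u)\le1/4 .
$$
The Fourier transform is $\hat h(\omega):=\int e^{i\omega u}h(u)\,du$. We fix an even probability density $\kappa$ of variance one such that $\hat\kappa$ is smooth and supported in some interval $[-W,W]$. One is obtained by squaring, normalizing and rescaling the Fourier transform of an even smooth bump function.

### 2.3 Condition

**Definition 1 (Bounded mean squared logit).** For a fixed $B>0$, let $\mathcal P_m(B)$ be the set of all $P$ such that $\mathbb E\langle\hat\theta,X\rangle^2\le B$, where $X$ is independent of the sample. The *minimax forecasting error* is
$$
\mathcal E(n,m):=\inf_{\hat L}\sup_{P\in\mathcal P_m(B)}\mathbb E|\hat L-L(\hat\theta)| .
$$

Since $J(\hat\theta)\le J(0)$, we have $\lambda\|\hat\theta\|^2\le2m$. Therefore the condition holds with $B=2K/\lambda$, for arbitrary labels, whenever $m\,\mathbb EXX^\top\preceq KI$. This covers the usual regime in which the dimension is proportional to $m$. Definition 1 itself does not restrict the spectrum.

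## 3 Logistic regression and the limit of forecasting

In Section 3.1, we approximate the learner by an iteration whose length does not depend on $m$. Section 3.2 states the lower bound.

### 3.1 Fixed-Hessian iteration

Let $\mathbf X\theta:=(\langle\theta,X_i\rangle)_{i\le2m}$, $M:=\lambda I+\mathbf X^*\mathbf X$ and $H:=\mathbf XM^{-1}\mathbf X^*$. The matrix $H$ depends only on the inputs and satisfies $0\preceq H\preceq I$. As in Böhning and Lindsay (1988), consider
$$
\theta_0:=0,\qquad\theta_{s+1}:=\theta_s-M^{-1}\nabla J(\theta_s).
$$
Let $y:=(Y_i)_{i\le m}$, and let $\Pi:\mathbb R^m\to\mathbb R^{2m}$ append zeros. The logits $u_s:=\mathbf X\theta_s$ satisfy
$$
u_{s+1}=H\big(u_s-\Pi\Pi^\top\psi'(u_s)+\Pi y/2\big).
$$
Hence $x_s:=(u_s,y)\in\mathbb R^{3m}$ satisfies
$$
x_{s+1}=Ax_s+A'\psi'(x_s),\qquad \|A\|,\|A'\|\le2,\tag{1}
$$
where $A$ and $A'$ do not depend on the labels.

**Proposition 1.** There exists $C=C(B,\lambda)$ such that $\mathbb E|\langle\theta_q-\hat\theta,X_j\rangle|\le C/\log q$ for all $P\in\mathcal P_m(B)$, $q\ge2$ and $m<j\le2m$.

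*Proof.* See Supplement B. □

### 3.2 Lower bound

**Theorem 1.** For every integer $r\ge1$, there exist $c_r>0$ and $m_r$, depending only on $r,B,\lambda$, such that
$$
\mathcal E(n,m)\ge c_r\qquad\text{whenever } m\ge m_r\text{ and } n\le m/\log^{(r)}m .
$$
This remains true if the law of $X$ is known, has dimension at most $m$, and satisfies $m\,\mathbb EXX^\top\preceq3\lambda I$.

*Sketch of proof.* We encode $N$ real numbers by $N$ others, any $c\sqrt N$ of which reveal nothing. One rotation followed by one Lipschitz function decodes them approximately. Each application of this code makes the probability of exposure exponentially smaller. A single logistic regression can carry out a fixed number of decoding stages. See Supplement C. □

## 4 Proposed forecaster

We explain one extrapolation step in Section 4.1, define the forecaster in Section 4.2, and bound its error in Section 4.3.

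### 4.1 Extrapolation to zero noise

**Underlying idea:** A fraction $1/t$ of the labels suffices to simulate $y+2tZ$. Linear steps preserve Gaussian noise, so the difficulty lies in the nonlinear steps. For a bounded band-limited function $h$,
$$
\mathbb E\,h(u+\sigma Z)=h(u)+\sum_{k\ge1}\frac{h^{(2k)}(u)}{2^kk!}\,\sigma^{2k}.
$$
Signed weights can cancel all these bias terms, thereby extrapolating to $\sigma=0$. However, the resulting noise has an unknown law, so the operation cannot simply be repeated.

We therefore apply the signed weights to Gaussian *densities*. The result is negative only in its far tails, and a rare wide component makes it a probability density. A draw from it is exactly a Gaussian observation of a slightly perturbed iterate. The perturbation then propagates through the Lipschitz iteration (1), and later signed weights do not amplify it.

**Definition of the transition kernel:** For $0<\varepsilon\le1\le\sigma$, let $\kappa_\varepsilon(u):=\kappa(u/\varepsilon)/\varepsilon$. Define a signed kernel $\kappa_{\varepsilon,\sigma}$ by
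$$
\hat\kappa_{\varepsilon,\sigma}(\omega):=\hat\kappa(\varepsilon\omega)e^{\sigma^2\omega^2/2},
$$
so that $\int\kappa_{\varepsilon,\sigma}=1$ and $\kappa_{\varepsilon,\sigma}*\varphi_\sigma=\kappa_\varepsilon$. Put
$$
\Lambda=\Lambda(\sigma):=\|\kappa_{\varepsilon,\sigma}\|_1\ge1,\qquad\tau=\tau(\sigma):=100\Lambda^2/\varepsilon,\qquad\alpha:=\varepsilon^2/\tau^2 .
$$
For a 1-Lipschitz function $f:\mathbb R\to[-1,1]$, let
$$
K_\sigma(v,z):=(1-\alpha)\int\kappa_{\varepsilon,\sigma}(w-v)\,\varphi_\tau(z-f(w))\,dw+\alpha\,\varphi_{\sqrt2\tau}(z).\tag{2}
$$

**Proposition 2.** For every $v$, $K_\sigma(v,\cdot)$ is a probability density. If $V\sim N(u,\sigma^2)$, a draw from $K_\sigma(V,\cdot)$ has the law of $R_u+\tau Z$, where $R_u$ is independent of $Z$ and $\mathbb E(R_u-f(u))^2\le3\varepsilon^2$. Moreover, $\Lambda\le\exp(C\sigma^2/\varepsilon^2)$ for an absolute constant $C$.

*Proof.* See Supplement D.1. □

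### 4.2 Definition of the forecaster

Given an integer $q$, set $\varepsilon:=5^{-q}/t$, $\sigma_0:=2t$ and $f:=\psi'$. All auxiliary randomness below is fresh.

**Step 1 (Gaussian observation of the labels).** The total variation distance $\pi$ between $N(1,\sigma_0^2)$ and $N(-1,\sigma_0^2)$ is at most $1/\sigma_0$. Write $N(\pm1,\sigma_0^2)=(1-\pi)Q+\pi Q_{\pm1}$ with probability laws $Q,Q_{\pm1}$. Draw $\mathcal I\subset[m]$ by including each index independently with probability $\pi$.

If $|\mathcal I|>n$, output $0$. Otherwise, reorder the training examples by a permutation depending only on $\mathcal I$, so that the positions in $\mathcal I$ hold labelled examples. For $i\in[m]$, draw from $Q_{Y_i}$ if $i\in\mathcal I$ and from $Q$ otherwise. Prepend $2m$ independent $N(0,\sigma_0^2)$ variables to obtain $V_0\in\mathbb R^{3m}$.

**Step 2 (Iteration).** For $s=0,\dots,q-1$, put $\tau_s:=\tau(\sqrt2\sigma_s)$ and $\sigma_{s+1}^2:=8\sigma_s^2+4\tau_s^2$. Form $V^\pm:=V_s\pm\sigma_sZ$. Draw $V'_j$ from $K_{\sqrt2\sigma_s}(V_j^-,\cdot)$, independently over $j$, and set
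$$
V_{s+1}:=AV^++A'V'+Z',\qquad Z'\sim N\big(0,\ \sigma_{s+1}^2I-2\sigma_s^2AA^\top-\tau_s^2A'A'^\top\big).
$$
This covariance is positive semidefinite by (1).

**Step 3 (Validation).** With $\ell_j(u):=\ell(Y_ju)$, output
$$
\hat L:=\frac1n\sum_{j=m+1}^{m+n}(\ell_j*\kappa_{\varepsilon,\sigma_q})(V_{q,j}).
$$

### 4.3 Forecasting error

**Theorem 2.** There exist an absolute constant $q_0$ and $C=C(B,\lambda)$ such that, for all $q\ge q_0$, $n\le m$ and $P\in\mathcal P_m(B)$,
$$
\mathbb E|\hat L-L(\hat\theta)|\le C\left(\frac1{\log q}+\frac{\exp^{(3q)}(m/n)}{\sqrt n}\right).
$$

*Sketch of proof.* By Proposition 2, $V_q$ is a Gaussian observation of a vector close to $x_q$. Each step raises the noise level by at most two exponentiations. By Proposition 1, the number of steps needed does not depend on $m/n$. See Supplement D.2. □

**Corollary 1 (Sharp threshold).** Let $n=n_m\le m$ and $m\to\infty$. Then $\mathcal E(n,m)\to0$ if and only if, for every fixed $r$, the inequality $m/n\le\log^{(r)}m$ holds for all large $m$.

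*Proof.* If the condition fails, Theorem 1 applies along a subsequence. If it holds, fix $q$ and take $r=3q+1$. Eventually $\exp^{(3q)}(m/n)\le\log m$ and $n\ge m/\log m$. Theorem 2 gives $\limsup\mathcal E(n,m)\le C/\log q$, and $q$ is arbitrary. □

The continuity of the test loss matters. With equal probabilities, let either $X=1$ with a fair random label, or $X=m^{-2}$ with label $1$. The misclassification rate is $1/4$ or $3/4$ according to the sign of $\sum_{i\le m}X_iY_i$, which $o(m)$ labels cannot predict.

## 5 Conclusion and future works

We determined the number of random labels needed to forecast the test loss of logistic regression. A vanishing fraction suffices, but the saving is smaller than every iterated logarithm. Because of the tower in Theorem 2, the forecaster is not a practical algorithm. Theorem 1 shows that a larger saving requires assumptions beyond bounded covariance.

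Several questions remain. The upper bound uses the unlabelled inputs, and we do not know whether they can be dispensed with. The lower bound does not cover actively chosen labels. We have also not optimized how the height of the tower depends on the accuracy.

---

# Supplementary Material

## A Related works

The closest work is Kong and Valiant (2018). Blum and Hu (2018) estimate the performance of some simple classes and learners from actively chosen labels. Karkada et al. (2026) predict kernel regression learning curves from data statistics. The preprint arXiv:2612.50236 studies what a labelled sample reveals beyond its observed curve, with a continuation analysis for the ridge filter. For the number of unseen species, extrapolation reaches sample sizes of order $n\log n$ (Orlitsky et al., 2016; see also Polyanskiy and Wu, 2019). Theorem 1 excludes such a range for logistic regression.

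Several of our tools are known.

- The signed kernel $\kappa_{\varepsilon,\sigma}$ is the deconvolution kernel of Stefanski and Carroll (1990). Extrapolation to zero noise is the principle of Cook and Stefanski (1994).
- Turning bits into Gaussians and cloning Gaussian observations are standard in average-case reductions (Ma and Wu, 2015; Brennan et al., 2018).
- Lou et al. (2024) construct approximate reductions from signed kernels. We need an exact one, since a constant total variation error per coordinate is too large in dimension $m$. Equation (2) moves that error into the hidden signal.
- Matching low-order information is a classical lower bound method (Lepski et al., 1999). Bogdanov et al. (2016) study secret sharing with simple decoders.

## B Proof of Proposition 1

Write $\|\theta\|_M^2:=\lambda\|\theta\|^2+\|\mathbf X\theta\|^2$. By strong convexity, replacing the $i$-th training example with an independent copy moves $\hat\theta$ by at most $2/\lambda$ (Bousquet and Elisseeff, 2002). Hence $\mathbb E\langle\hat\theta,X_i\rangle^2\le2B+8/\lambda^2$ for $i\le m$, and
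$$
\mathbb E\|\hat\theta\|_M^2\le B_1m,\qquad B_1:=2+3B+8/\lambda^2 .
$$
Let $\Delta:=\theta_q-\hat\theta$. Since $0\preceq\nabla^2J\preceq M$, the standard bounds for gradient descent on a convex 1-smooth function give
$$
J(\theta_q)-J(\hat\theta)\le\frac{\|\hat\theta\|_M^2}{2q},\qquad\|\Delta\|_M\le\|\hat\theta\|_M.\tag{3}
$$

Fix $U>0$. Let $T$ be the set of $i\le m$ for which both $|\langle\hat\theta,X_i\rangle|$ and $|\langle\theta_q,X_i\rangle|$ are at most $U$. As $\nabla J(\hat\theta)=0$, Taylor's formula gives
$$
J(\theta_q)-J(\hat\theta)\ge\frac\lambda2\|\Delta\|^2+\frac{e^{-U}}8\sum_{i\in T}\langle\Delta,X_i\rangle^2.\tag{4}
$$
For $i\notin T$, we have $|\langle\Delta,X_i\rangle|\le2(\langle\hat\theta,X_i\rangle^2+\langle\theta_q,X_i\rangle^2)/U$. Also $\|\theta_q\|_M\le2\|\hat\theta\|_M$. Thus (3), (4) and the Cauchy–Schwarz inequality yield
$$
\mathbb E\frac1m\sum_{i\le m}|\langle\Delta,X_i\rangle|\le2\sqrt{\frac{e^UB_1}q}+\frac{10B_1}U,\qquad\mathbb E\|\Delta\|^2\le\frac{B_1m}{\lambda q}.\tag{5}
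$$

To pass to the validation inputs, let
$$
\Xi:=\sup_{\|\theta\|\le1}\frac1m\sum_{i\le m}\big(|\langle\theta,X_{m+i}\rangle|-|\langle\theta,X_i\rangle|\big)\ge0 .
$$
Symmetrization and the contraction inequality give $\mathbb E\Xi\le2/\sqrt m$. Changing one pair $(X_i,X_{m+i})$ changes $\Xi$ by at most $2/m$, so the Efron–Stein inequality gives $\operatorname{Var}\Xi\le1/m$.

The average of $|\langle\Delta,X_j\rangle|$ over $j>m$ exceeds the average over $j\le m$ by at most $\Xi\|\Delta\|$. By (5), $\mathbb E[\Xi\|\Delta\|]\le\sqrt{5B_1/(\lambda q)}$. Since $\Delta$ is symmetric in the validation inputs, all the terms with $j>m$ have the same expectation. Taking $U=\frac12\log q$ completes the proof. □

## C Proof of Theorem 1

Section C.1 constructs one stage of the code, Section C.2 defines the distributions, and Section C.3 contains the main argument.

### C.1 Preliminaries

Let $g(u)$ be the solution $w$ of $w+\psi'(w-u)=0$. The function $g$ is 1-Lipschitz and $|g|<1/2$. Every $a\in[-\frac14,\frac14]$ has the preimage $g^{-1}(a)=a+2\operatorname{artanh}(2a)\in[-2,2]$.

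**Lemma 1.** For every $\alpha\in(0,1)$, there exist $h\ge2$ and probability laws $\nu_x$, $|x|\le2$, with the following properties. Each $\nu_x$ has mean zero and $\nu_x(\{x\})\ge1-\alpha$. Their fourth moments are bounded uniformly in $x$. Their characteristic functions coincide on $[-1/h,1/h]$.

*Proof.* Let $k$ be a real even Schwartz function with $\hat k=1$ on $[-1,1]$. Let $\chi$ be the density proportional to $(1+u^2)^{-3}$. Write $k_h(u):=k(u/h)/h$, and define $\chi_h$ likewise. Set
$$
\nu_x:=(1-\alpha)\delta_x+\big[\alpha\chi_h(u)+(1-\alpha)(k_h(u)-k_h(u-x))\big]du,
$$
where $\delta_x$ is the point mass at $x$.

For $h\ge2$, the mean value theorem gives $|k_h(u)-k_h(u-x)|\le(C/h)\chi_h(u)$. Hence, for large $h$, the bracket lies between $0$ and $2\alpha\chi_h(u)$. Its integral is $\alpha$. So $\nu_x$ is a probability law with a uniformly bounded fourth moment.

For $|\omega|\le1/h$, its characteristic function equals $1-\alpha+\alpha\hat\chi(h\omega)$. This does not depend on $x$ and is even, so the mean is zero. □

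For a power of two $N$, let $O$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm N^{-1/2}$.

**Lemma 2 (Secret sharing).** For every $\varepsilon\in(0,1)$, there exist $\Gamma\ge1$ and $\zeta>0$ with the following property. For every power of two $N$, there is a randomized map $a\mapsto a'$ from $[-\frac14,\frac14]^N$ to itself such that

1. $\mathbb E\|g(\Gamma Oa')-a\|^2\le9\varepsilon^2N$;
2. if $|S|\le\zeta\sqrt N$, the law of $(a'_i)_{i\in S}$ does not depend on $a$.

*Proof.* Apply Lemma 1 with $\alpha=\varepsilon^2$. Independently draw $v_j\sim\nu_{g^{-1}(a_j)}$ and $\xi_j\sim\kappa$. Let $z:=Ov+\varepsilon\xi$, and obtain $a'$ by clipping each coordinate of $z/\Gamma$ to $[-\frac14,\frac14]$.

(1) The $v_j$ are independent and centred, and the rows of $O$ are unit vectors. Hence $\mathbb Ez_j^4\le C(\varepsilon)$, uniformly in $N$ and $a$. The clipping error $e:=z-\Gamma a'$ satisfies $e_j^2\le16z_j^4/\Gamma^2$. Choose $\Gamma$ so that $\mathbb Ee_j^2\le\varepsilon^2$. Since $\Gamma Oa'=v+\varepsilon O\xi-Oe$,
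$$
\|g(\Gamma Oa')-a\|\le\|g(v)-a\|+\varepsilon\|\xi\|+\|e\| .
$$
Each term on the right has second moment at most $\varepsilon^2N$.

(2) For $\omega$ supported on $S$,
$$
\mathbb Ee^{i\langle\omega,z\rangle}=\prod_{j\in[N]}\hat\nu_{g^{-1}(a_j)}\big((O\omega)_j\big)\prod_{l\in S}\hat\kappa(\varepsilon\omega_l).
$$
This vanishes unless $\|\omega\|_\infty\le W/\varepsilon$. In that case, with $\zeta:=\varepsilon/(Wh)$, we have $|(O\omega)_j|\le|S|W/(\varepsilon\sqrt N)\le1/h$. By Lemma 1, the expression does not depend on $a$ in either case. □

### C.2 Definitions of symbols

After shifting the index, it suffices to treat $n\le m/\log^{(r-1)}m$ for each $r\ge2$. Throughout, $m$ is sufficiently large.

**Constants.** For $s=r,r-1,\dots,1$ in this order, let $\varepsilon_s:=(48r\prod_{s'>s}\Gamma_{s'})^{-1}$, and obtain $\Gamma_s,\zeta_s$ from Lemma 2. Put
$$
\Gamma:=\max_s\Gamma_s,\qquad\rho:=\frac1{16(r+1)\Gamma^{r+1}},\qquad p:=\min\Big\{\frac12,\frac B9\Big\},\qquad\gamma:=\frac{p\rho^{r+1}}8 .
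$$
Choose $0<\eta\le1/(r+1)$ so small that $\beta:=(1+\Gamma)\sqrt{\lambda\eta/(p\rho^r)}$ satisfies $\beta\le1$ and $\beta\sqrt{3/\lambda}\le\gamma/8$. None of these constants depends on $m$.

**Index set.** Let $l_s:=\log^{(r+1-s)}m$, and choose a power of two $N_s\in[l_s^4,2l_s^4]$. Choose a multiple $D\in[\eta m/2,\eta m]$ of $N_1\cdots N_r$, and identify
$$
[D]=[N_1]\times\cdots\times[N_r]\times[D/(N_1\cdots N_r)].
$$
An *$s$-line* is obtained by varying only the $s$-th index. Let $O_s$ be the orthogonal map on $\mathbb R^D$ that applies the Hadamard matrix to every $s$-line.

**Encoding.** For a secret $b\in\{-1,1\}$, set $a_r:=(b/4)\mathbf1\in\mathbb R^D$. Obtain $a_{s-1}$ from $a_s$ by applying Lemma 2 with $\varepsilon_s$, independently on every $s$-line. We write $\mathbb E_b$ for expectation under the secret $b$.

**Distribution.** Write $\theta=(\theta^{0},\dots,\theta^{r})\in\mathbb R^{(r+1)D}$, and put
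$$
p_s:=p\rho^s/D,\qquad w_s:=\theta^s\sqrt{\lambda/(mp_s)} .
$$
Fix $a_0$ and a sign $\varsigma\in\{-1,1\}$. For $0\le s\le r+1$ and $j\in[D]$, an example has type $(s,j)$ with probability $p_s$. The following table specifies its input, through the linear form $\langle\theta,X\rangle$, and its label.

| Type | $\langle\theta,X\rangle$ | Mean of $Y$ |
|---|---|---|
| $(0,j)$ | $w_{0j}$ | $2(a_{0j}+\psi'(a_{0j}))\in[-\frac58,\frac58]$ |
| $(s,j)$, $1\le s\le r$ | $(w_s-\Gamma_sO_sw_{s-1})_j$ | $0$ |
| $(r+1,j)$ | $w_{rj}$ | $\varsigma$ |

These types have total probability at most $2p\le1$. With the remaining probability, $X=0$ and $Y=1$. The law of $X$ does not depend on $a_0$, and $\|X\|\le\beta$. Since $\rho\Gamma^2\le1/2$,
$$
m\,\mathbb E\langle\theta,X\rangle^2\le\sum_{s=0}^r(2+2\rho\Gamma^2)\,mp_s\|w_s\|^2\le3\lambda\|\theta\|^2.\tag{6}
$$
Moreover, $J(\hat\theta)\le J(0)$ gives $\lambda\|\hat\theta\|^2\le2\log2\cdot\#\{i\le m:X_i\ne0\}$. Together with (6), this yields $\mathbb E\langle\hat\theta,X\rangle^2\le9p\le B$. These bounds remain valid if $X$ is multiplied by a number in $(0,1]$.

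### C.3 Main body of the proof

**(i) The observed labels hide the secret.** An *$s$-slab* is a subset of $[D]$ obtained by varying only the first $s$ indices. Thus a $0$-slab is a point, and an $s$-slab consists of $N_s$ disjoint $(s-1)$-slabs.

Call the point $j$ *exposed* if type $(0,j)$ occurs among the $2n$ labelled examples. Call an $s$-slab exposed if at least $k_s:=\lfloor\zeta_s\sqrt{N_s}\rfloor$ of its $(s-1)$-slabs are exposed. Let $S_s$ be the union of the exposed $s$-slabs.

Condition on the types of all examples, which are independent of the encoding. Every $s$-line either lies in $S_s$ or meets $S_{s-1}$ in fewer than $k_s$ points. By Lemma 2(2), the law of $a_{s-1}|_{S_{s-1}}$ given $a_s$ therefore depends only on $a_s|_{S_s}$. The observed labels depend on the encoding only through $a_0|_{S_0}$. Hence their law does not depend on $b$ when $S_r=\emptyset$.

Any $K$ given points are all exposed with probability at most $\delta_0^K$, where $\delta_0:=2np_0\le2n/(\eta m)$. An exposed $s$-slab contains a witness of $k_1\cdots k_s$ exposed points, formed by recursively choosing $k_s$ sub-slabs and a witness in each. A union bound over witnesses shows that a given $s$-slab is exposed with probability at most
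$$
\delta_s:=(N_s\delta_{s-1})^{k_s}.
$$

We have $N_1\delta_0\le4l_1^4e^{-l_1}/\eta\le1/e$. If $N_s\delta_{s-1}\le1/e$, then $\delta_s\le e^{-k_s}$, where $k_s\ge\zeta_sl_s^2-1$. For $s<r$, this gives $N_{s+1}\delta_s\le2e^{4l_s-k_s}\le1/e$. By induction,
$$
\mathbb P(S_r\ne\emptyset)\le m\,e^{-k_r}\to0 .
$$
Thus the observations under $b=1$ and $b=-1$ have total variation distance $o(1)$.

**(ii) The population minimizer decodes the secret.** Up to an additive constant that is free of $a_0$ and $\varsigma$, the objective $mL(\theta)+\lambda\|\theta\|^2/2$ equals $(mp/D)F_\varsigma(w)$, where
$$
\begin{aligned}
F_\varsigma(w):={}&\sum_j\big[\psi(w_{0j})-(a_{0j}+\psi'(a_{0j}))w_{0j}\big]+\sum_{s=1}^r\rho^s\sum_j\psi\big((w_s-\Gamma_sO_sw_{s-1})_j\big)\\
&+\rho^{r+1}\sum_j\big[\psi(w_{rj})-\varsigma w_{rj}/2\big]+\frac12\sum_{s=0}^r\rho^s\|w_s\|^2 .
\end{aligned}
$$
Let $w=w^\varsigma$ be its minimizer. Dividing the stationarity equation for $w_s$ by $\rho^s$ gives
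$$
w_0+\psi'(w_0)-a_0-\psi'(a_0)=e_0,\qquad w_s+\psi'(w_s-\Gamma_sO_sw_{s-1})=e_s\quad(1\le s\le r).
$$
Here $e_s=\rho\Gamma_{s+1}O_{s+1}\psi'(w_{s+1}-\Gamma_{s+1}O_{s+1}w_s)$ for $s<r$, and $e_r=\rho(\varsigma\mathbf1/2-\psi'(w_r))$. In every case, $\|e_s\|\le\rho\Gamma\sqrt D$. The scalar map $w\mapsto w+\psi'(w-u)$ has slope at least one, so
$$
\|w_0-a_0\|\le\rho\Gamma\sqrt D,\qquad\|w_s-g(\Gamma_sO_sw_{s-1})\|\le\rho\Gamma\sqrt D .
$$
Let $d_s:=(\mathbb E_b\|w_s-a_s\|^2/D)^{1/2}$. Then $d_0\le\rho\Gamma$, and Lemma 2(1) gives $d_s\le\rho\Gamma+\Gamma_sd_{s-1}+3\varepsilon_s$. Consequently,
$$
d_r\le(r+1)\rho\Gamma^{r+1}+3\sum_{s=1}^r\varepsilon_s\prod_{s'>s}\Gamma_{s'}=\frac18 .
$$
As $a_r=(b/4)\mathbf1$, it follows that
$$
b\,\mathbb E_b\langle\mathbf1,w_r^\varsigma\rangle\ge D/8\qquad\text{for all }b,\varsigma\in\{-1,1\}.\tag{7}
$$

**(iii) The secret affects the test loss.** Since $F_{-1}-F_1=\rho^{r+1}\langle\mathbf1,w_r\rangle$,
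$$
\rho^{r+1}\langle\mathbf1,w_r^{-1}\rangle\le\min F_{-1}-\min F_1\le\rho^{r+1}\langle\mathbf1,w_r^{1}\rangle .
$$
By (7), the expectations of the middle term under the two secrets differ by at least $\rho^{r+1}D/4$. We can therefore fix $\varsigma$ such that
$$
|\mathbb E_1\min F_\varsigma-\mathbb E_{-1}\min F_\varsigma|\ge\rho^{r+1}D/8.\tag{8}
$$

For $\mu\ge0$, let $G(\mu):=\min_\theta\{\mu L(\theta)+\lambda\|\theta\|^2/2\}$, with minimizer $\theta(\mu)$. By (8), $|\mathbb E_1G(m)-\mathbb E_{-1}G(m)|\ge\gamma m$. The envelope theorem gives $G(m)=\int_0^mL(\theta(\mu))\,d\mu$. Hence there is a deterministic $\mu\in(0,m]$ for which $T:=L(\theta(\mu))\in[0,\log2]$ satisfies
$$
|\mathbb E_1T-\mathbb E_{-1}T|\ge\gamma.\tag{9}
$$
From now on, multiply every input by $\sqrt{\mu/m}$. For the rescaled distribution, the minimizer $\theta^*$ of $mL(\theta)+\lambda\|\theta\|^2/2$ has $L(\theta^*)=T$. Step (i) is unaffected.

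**(iv) Passing to the trained model.** Given $a_0$, the vector $\nabla J(\theta^*)$ is a centred sum of $m$ independent vectors, each of variance at most $\beta^2$. Strong convexity gives $\mathbb E\|\hat\theta-\theta^*\|^2\le m\beta^2/\lambda^2$. By (6), $L$ is $\sqrt{3\lambda/m}$-Lipschitz. Therefore
$$
\mathbb E_b|L(\hat\theta)-T|\le\beta\sqrt{3/\lambda}\le\gamma/8.\tag{10}
$$

For any forecast $\hat L$, let $\bar L$ be its projection onto $[0,\log2]$. Step (i) gives $|\mathbb E_1\bar L-\mathbb E_{-1}\bar L|=o(1)$, uniformly over forecasts. By (9),
$$
\max_b\mathbb E_b|\hat L-T|\ge\max_b\mathbb E_b|\bar L-T|\ge\gamma/2-o(1).
$$
With (10), we obtain $\max_b\mathbb E_b|\hat L-L(\hat\theta)|\ge\gamma/4$ for large $m$. Both priors are supported on $\mathcal P_m(B)$, so $\mathcal E(n,m)\ge\gamma/4$. □

## D Proof of Theorem 2

Section D.1 proves Proposition 2, and Section D.2 applies it to the iteration.

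### D.1 Proof of Proposition 2

**Bound on $\Lambda$.** By scaling, $\Lambda$ is the $L^1$ norm of the function whose Fourier transform is $\hat\kappa(\omega)e^{(\sigma/\varepsilon)^2\omega^2/2}$. The Cauchy–Schwarz inequality and Plancherel's identity give $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$. As $\hat\kappa$ is smooth and compactly supported and $\sigma/\varepsilon\ge1$, we obtain $\Lambda\le\exp(C\sigma^2/\varepsilon^2)$.

**Nonnegativity.** The function (2) integrates to one in $z$. The integral appearing in (2) equals
$$
I(z):=\varphi_\tau(z)\int\kappa_{\varepsilon,\sigma}(w-v)\exp\Big(\frac{zf(w)-f(w)^2/2}{\tau^2}\Big)dw .
$$
If $(|z|+1)/\tau^2\le1/(2\Lambda)$, the exponential differs from one by at most $1/\Lambda$. Since the kernel has integral one and $L^1$ norm $\Lambda$, we get $I(z)\ge0$.

Otherwise, $|z|\ge\tau^2/(3\Lambda)\ge8$, and
$$
\frac{|I(z)|}{\varphi_{\sqrt2\tau}(z)}\le\sqrt2\Lambda\exp\Big(\frac{|z|}{\tau^2}-\frac{z^2}{4\tau^2}\Big)\le\sqrt2\Lambda\exp\Big(-\frac{\tau^2}{72\Lambda^2}\Big).
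$$
Put $x:=\Lambda/\varepsilon\ge1$. The right side is at most $\sqrt2\,xe^{-138x^2}\le10^{-4}x^{-4}=\alpha$. Thus $K_\sigma(v,z)\ge0$ in both cases.

**Law of the output.** For $V\sim N(u,\sigma^2)$, we have $\mathbb E\kappa_{\varepsilon,\sigma}(w-V)=\kappa_\varepsilon(w-u)$. With $\xi\sim\kappa$, Fubini's theorem gives
$$
\mathbb EK_\sigma(V,z)=(1-\alpha)\,\mathbb E\varphi_\tau\big(z-f(u+\varepsilon\xi)\big)+\alpha\,\varphi_{\sqrt2\tau}(z).
$$
This is the density of $R_u+\tau Z$, where $R_u$ equals $f(u+\varepsilon\xi)$ with probability $1-\alpha$ and is drawn from $N(0,\tau^2)$ otherwise. Finally,
$$
\mathbb E(R_u-f(u))^2\le\varepsilon^2+\alpha(\tau^2+1)\le3\varepsilon^2 .\qquad\square
$$

### D.2 Main body of the proof

**(i) Initialization.** Since $\mathbb E|\mathcal I|\le n/2$, Chebyshev's inequality gives $\mathbb P(|\mathcal I|>n)\le2/n$. This event is independent of the data, and $\mathbb EL(\hat\theta)\le1+\sqrt B$. It therefore contributes at most $2(1+\sqrt B)/n$ to the error.

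It remains to bound the error of the version that continues on this event, reading whichever labels it needs. The reordered sample is i.i.d. and independent of $\mathcal I$, and reordering does not change $\hat\theta$. We condition on the reordered sample in (ii) and (iii). Then $V_0\sim N(x_0,\sigma_0^2I)$.

**(ii) Induction.** We claim that $V_s$ has the law of $\tilde x_s+\sigma_sZ$, where $\tilde x_s$ is independent of $Z$ and
$$
e_s:=(\mathbb E\|\tilde x_s-x_s\|^2)^{1/2}\le\tfrac43(4^s-1)\,\varepsilon\sqrt{3m}.\tag{11}
$$
This holds for $s=0$. Suppose that it holds for $s$.

Given $\tilde x_s$, the vectors $V^+$ and $V^-$ are jointly Gaussian and uncorrelated. They are thus independent, each with law $N(\tilde x_s,2\sigma_s^2I)$. By Proposition 2, the pair $(V^+,V')$ has the law of
$$
(\tilde x_s+\sqrt2\sigma_sZ_1,\ R+\tau_sZ_2).
$$
Here $Z_1,Z_2$ are independent standard Gaussian vectors, independent of $(\tilde x_s,R)$, and $\mathbb E\|R-\psi'(\tilde x_s)\|^2\le3\varepsilon^2\cdot3m$.

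Set $\tilde x_{s+1}:=A\tilde x_s+A'R$. By the choice of $Z'$, the vector $V_{s+1}$ has the law of $\tilde x_{s+1}+\sigma_{s+1}Z$. Comparison with (1) gives $e_{s+1}\le4e_s+4\varepsilon\sqrt{3m}$, which proves (11).

**(iii) Validation.** Given $\tilde x_q$, the summands of $\hat L$ are independent. The $j$-th has mean $(\ell_j*\kappa_\varepsilon)(\tilde x_{q,j})$, which is within $\varepsilon$ of $\ell_j(\tilde x_{q,j})$. It is a $\Lambda(\sigma_q)$-Lipschitz function of $V_{q,j}$, so its variance is at most $\Lambda(\sigma_q)^2\sigma_q^2$. Since $x_{q,j}=\langle\theta_q,X_j\rangle$,
$$
\mathbb E\Big|\hat L-\frac1n\sum_{j=m+1}^{m+n}\ell_j(\langle\theta_q,X_j\rangle)\Big|\le\frac{\Lambda(\sigma_q)\sigma_q}{\sqrt n}+\varepsilon+\frac{e_q}{\sqrt n}.\tag{12}
$$
By (11) and $\varepsilon=5^{-q}/t$, the last two terms sum to at most $4(4/5)^q$.

**(iv) Growth of the noise.** Let $\omega_s:=\sigma_s/\varepsilon$, so that $\omega_0=2\cdot5^qt^2$ and $1/\varepsilon\le\omega_s$. By Proposition 2, both $\omega_{s+1}$ and $\Lambda(\sigma_s)\sigma_s$ are at most $\exp(C\omega_s^2)$, with $C$ absolute. The sequence $\omega_s$ increases. If $q_0$ is large enough, then $\exp(C\omega_s^2)\le\exp^{(2)}(\omega_s)$ for every $s$, and $\omega_0\le\exp^{(q-2)}(t)$. Hence
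$$
\Lambda(\sigma_q)\sigma_q\le\exp^{(2q+2)}(\omega_0)\le\exp^{(3q)}(t).
$$

**(v) Conclusion.** We now average over the sample. By Proposition 1, replacing $\theta_q$ with $\hat\theta$ in (12) costs at most $C/\log q$. The validation examples are independent of $\hat\theta$, and $|\ell(Yu)-\log2|\le|u|$. Therefore
$$
\mathbb E\Big|\frac1n\sum_{j=m+1}^{m+n}\ell_j(\langle\hat\theta,X_j\rangle)-L(\hat\theta)\Big|\le\sqrt{B/n}.
$$
Adding these two bounds to those of (i), (iii) and (iv) proves Theorem 2. □
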